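# Sound Rules for Mean Aggregation Graph Neural Networks with Arbitrary Weights and Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule is sound for a graph neural network (GNN) if the network predicts every fact that the rule derives. Morris and Horrocks showed that, for mean aggregation with non-negative weights and a non-strict threshold, every sound rule of the description logic ELUQ is subsumed by sound *flat* rules, which test only a node's labels and the colours of its outgoing edges. We prove the same conclusion for arbitrary weights, for attention, and for every monotonic rule in any language. We then determine what replaces it under a strict threshold. With non-negative weights, flat rules give way to path-shaped rules. With arbitrary rational weights and piecewise-linear activations, the largest sound monotonic rule is the complement of a constraint satisfaction problem with a computable finite template, and it can be coNP-complete to evaluate. Each characterisation has a converse. We also extend the non-strict theorem to link prediction and to a class of non-monotonic rules that contains all of ALC.

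## 1 Introduction

Graph neural networks (GNNs) are a standard tool for predicting the missing facts of a knowledge graph [8]. One way to explain such a model is to exhibit rules that are *sound* for it: on every dataset, whatever the rules derive is also predicted. The rules used for this purpose are mostly *monotonic*, so that their conclusions survive the addition of facts.

For max and sum aggregation with non-negative weights, Tena Cucala et al. [10, 11] extract equivalent Datalog programs, whereas trained sum-GNNs with unrestricted weights often have no sound Datalog rules [7]. For mean aggregation, Morris and Horrocks [6, Theorem 3] proved that sound rules collapse. They are subsumed by sound *flat* rules, which have the form

$$\exists P_1.\top\sqcap\dots\sqcap\exists P_j.\top\sqcap A_1\sqcap\dots\sqcap A_k\sqcap\top\sqsubseteq A .$$

Their theorem has three hypotheses: the weights are non-negative, the rule is written in the description logic ELUQ, and the classifier uses $\geq$ rather than $>$. They list other monotonic rules and strict thresholds as limitations, and a recent survey [4] still states the result for non-negative weights and existential graded rules. In particular, it does not apply to an ordinarily trained R-GCN [8] or to attention [12].

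**Our Contribution.** We remove the first two hypotheses and determine what happens without the third. Every GNN has a largest sound monotonic rule for a given head, and the table shows the form that this rule takes.

| | Threshold $\geq$ | Threshold $>$ |
|---|---|---|
| Non-negative weights | finitely many flat rules (Theorem 2) | finitely many path rules (Theorem 4) |
| Arbitrary weights | finitely many flat rules (Theorem 2) | a template rule (Theorem 6) |

Theorem 2 also covers attention and arbitrary continuous update functions. Theorem 6 is for rational piecewise-linear networks, and a template rule expresses that a constraint satisfaction problem has no solution. Conversely, everything listed in the table arises from some ReLU network, using one spare predicate in the last case.

We obtain two further extensions for the threshold $\geq$. The first is a version for link prediction, which corrects a consequence drawn in [6] (Proposition 3). The second goes beyond monotonicity: every sound ALCQ rule without at-most restrictions is subsumed by sound rules with no counting and no qualified existential quantifier (Theorem 9).

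## 2 Background

**Datasets.** We fix unary predicates $U_1,\dots,U_\delta$ and a finite non-empty set $\mathrm{Col}$ of binary predicates. A dataset $D$ is a finite set of facts $U(a)$ and $P(a,b)$, and $\mathrm{con}(D)$ is its set of constants. A *pointed dataset* is a pair $(D,a)$ with $a\in\mathrm{con}(D)$. The $P$-successors of $a$ form the set $N_P^D(a)=\{b\mid P(a,b)\in D\}$.

The *type* $\tau(D,a)$ consists of the unary predicates that hold of $a$ and the binary predicates $P$ with $N^D_P(a)\neq\emptyset$. A constant of empty type is *blank*. A homomorphism is a map on constants that preserves facts. We write $[m]=\{1,\dots,m\}$.

**Rules.** Fix a head predicate $A=U_p$. A *rule* $r$ is given by its body $B$, which may be any isomorphism-invariant property of pointed datasets. It derives $T_r(D)=\{A(a)\mid (D,a)\models B\}$, and a set of rules derives the union of what its members derive. This covers first-order logic (FOL) rules and recursive Datalog queries.

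When the body is a description logic concept $C$, we write $C\sqsubseteq A$. Concepts are evaluated in $D$, viewed as a finite interpretation. We use the following languages.

- ELUQ has $\top$, $U$, $\sqcap$, $\sqcup$, $\exists P.C$ and $\geq_nP.C$.
- ALU has $\top$, $\bot$, $U$, $\neg U$, $\sqcap$, $\sqcup$, $\exists P.\top$ and $\forall P.C$.
- ALC adds $\exists P.C$ to ALU, and ALCQ further adds $\geq_nP.C$ and $\leq_nP.C$.

The *depth* of a concept is its nesting depth of quantifiers. For a set $\tau$ of predicates, the *flat concept* $F_\tau$ is the conjunction of $\top$, the unary predicates in $\tau$, and $\exists P.\top$ for each binary $P\in\tau$. Thus $(D,a)\models F_\tau$ if and only if $\tau\subseteq\tau(D,a)$.

**Graph Neural Networks.** A GNN with $L$ layers computes vectors $\mathbf v_0(D,a),\dots,\mathbf v_L(D,a)$, where $\mathbf v_0(D,a)\in\{0,1\}^\delta$ records the unary predicates of $a$. We omit $D$ when it is clear. In a *mean-GNN*,

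$$\mathbf v_\ell(a)=\sigma_\ell\Big(\mathbf b_\ell+\mathbf A_\ell\mathbf v_{\ell-1}(a)+\sum_{P}\mathbf B^P_\ell\operatorname*{mean}_{b\in N_P(a)}\mathbf v_{\ell-1}(b)\Big).\tag{1}$$

The matrices and biases are real, $\sigma_\ell$ is continuous and applied element-wise, and the empty mean is $\mathbf 0$. We call the argument of $\sigma_\ell$ the *pre-activation*.

As in [6], a *MAGNN* is a mean-GNN whose matrices are non-negative and whose activations are non-decreasing with non-negative values. A mean-GNN is *rational piecewise-linear* if its parameters are rational and each $\sigma_\ell$ has finitely many affine pieces, with rational coefficients and breakpoints.

More generally, an *averaging GNN* has layers

$$\mathbf v_\ell(a)=\mathrm{upd}_\ell\Big(\mathbf v_{\ell-1}(a),\ \Big(\operatorname*{mean}_{b\in N_P(a)}\mathrm{msg}^P_\ell\big(\mathbf v_{\ell-1}(a),\mathbf v_{\ell-1}(b)\big)\Big)_{P\in\mathrm{Col}}\Big)\tag{2}$$

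for arbitrary continuous functions $\mathrm{upd}_\ell$ and $\mathrm{msg}^P_\ell$ between Euclidean spaces. This includes softmax attention with a continuous score $s$ and value $\mathbf w$. The message is $(e^s\mathbf w,e^s)$, and the update divides the first mean by the maximum of the second mean and a positive lower bound on $e^s$. Such a bound exists because all feature vectors lie in a compact set (Appendix A.1).

A GNN $\mathcal M$ with *non-strict* threshold $t$ *accepts* $(D,a)$ if $\mathbf v_L(D,a)[p]\geq t$. With a *strict* threshold it accepts if $\mathbf v_L(D,a)[p]>t$. Otherwise it *rejects*.

Features and concepts at $a$ depend only on what is reachable from $a$. When evaluating them we may therefore allow a constant $a$ that occurs in no fact, since adding $P(b,a)$ for a fresh $b$ changes neither.

**Soundness and Subsumption.** A rule is *sound* for $\mathcal M$ if $\mathcal M$ accepts every pointed dataset that satisfies its body. A rule or set of rules $R$ *subsumes* $r$ if $T_r(D)\subseteq T_R(D)$ for all $D$. Rules, sets of rules and GNNs are *equivalent* if they yield the same $A$-facts on every dataset.

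## 3 Sound Rules

All the sound monotonic rules of a GNN can be gathered into a single rule.

**Definition 1.** A rule $r$ is *monotonic* if $D\subseteq D'$ implies $T_r(D)\subseteq T_r(D')$. The *monotonic kernel* of $\mathcal M$ is the rule whose body holds of $(D,a)$ when $\mathcal M$ accepts $(D',a)$ for every $D'\supseteq D$.

The kernel is sound and monotonic, and a monotonic rule is sound exactly when the kernel subsumes it.

### 3.1 Which Monotonic Rules can be Sound under Arbitrary Weights

For a rule $r$ with body $B$, let $\mathrm{flat}(r)=\{F_{\tau(D,a)}\sqsubseteq A\mid (D,a)\models B\}$. This set does not depend on any GNN.

**Theorem 2.** *Let $\mathcal M$ be an averaging GNN with a non-strict threshold, and let $r$ be any monotonic rule that is sound for $\mathcal M$. Then:*

1. *$\mathrm{flat}(r)$ consists of at most $2^{\delta+|\mathrm{Col}|}$ flat rules.*
2. *Every rule in $\mathrm{flat}(r)$ is sound for $\mathcal M$.*
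3. *$\mathrm{flat}(r)$ subsumes $r$.*

*Conversely, every set of flat rules is equivalent to a ReLU MAGNN with a non-strict threshold.*

Theorem 3 of [6] is the case in which $\mathcal M$ is a MAGNN and $r$ is in ELUQ.

For example, suppose that $\exists y\exists z\,(P(x,y)\wedge P(y,z)\wedge P(z,x)\wedge U(z))\to A(x)$ is sound for an R-GCN or an attention network. Then $\exists P.\top\sqsubseteq A$ is sound as well. The same follows from the soundness of the recursive rule "a non-empty $P$-path leads from $x$ to a constant in $U$". The collapse observed in [6] therefore cannot be avoided by allowing negative weights or by adding attention.

*Proof sketch.* Appendix A.2 has the details. Let $(D,a)$ satisfy the body and let $(E,e)\models F_{\tau(D,a)}$. Replace each constant of $E$ by $m$ copies, which changes no feature, and glue $D$ to one copy of $e$. The rule fires there by monotonicity. As $m$ grows, the output there tends to the output on $(E,e)$. The argument in [6] pads $D$ with blank successors and needs non-negative weights to know that these are the worst case. Padding with the dataset under test removes that need. ∎

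**Consequences for Link Prediction.** Binary facts are predicted through the encoding of [11, Section 3.2], which we denote by $\mathrm{pair}(D)$. It turns a unary fact $A_i(a)$ into $U_i(f(a))$. It turns a binary fact $R_j(a,b)$ into $U_j(g(a,b))$ together with four edges, each added in both directions:

$$P_1(f(a),g(a,b)),\quad P_2(f(b),g(a,b)),\quad P_3(g(a,b),g(b,a)),\quad P_4(f(a),f(b)).$$

The fact $R_p(a,b)$ is predicted if $g(a,b)$ occurs in $\mathrm{pair}(D)$ and is accepted. Rules with head $R_p(x,y)$, and their monotonicity and soundness, are defined as before with two distinguished constants.

It is inferred in [6, Section 3.1] that sound monotonic rules then collapse to rules $R_1(x,y)\wedge\dots\wedge R_{m-1}(x,y)\to R_m(x,y)$. This fails when soundness is taken over the original datasets. The one-layer MAGNN that copies $U_p$ along $P_3$, with $t=1$, is equivalent to the symmetry rule $R_p(y,x)\to R_p(x,y)$. A rule of the stated form that derives $R_p(a,b)$ from $\{R_p(b,a)\}$ has an empty body, and is not sound. The reason is that $g(a,b)$ always has exactly one $P_3$-successor, so no padding is possible. The following statement does hold. Write $\mathrm{src}(x)$ for $\bigvee_j\exists z\,R_j(x,z)$ and $\mathrm{tgt}(x)$ for $\bigvee_j\exists z\,R_j(z,x)$.

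**Proposition 3.** *Let $\mathcal M$ be an averaging GNN with a non-strict threshold. Every monotonic rule that is sound for link prediction with $\mathcal M$ is subsumed by finitely many sound rules whose bodies are conjunctions of formulas of the forms*

$$A_i(x),\ A_i(y),\ R_j(x,y),\ R_j(y,x),\ x=y,\ \mathrm{src}(x),\ \mathrm{tgt}(x),\ \mathrm{src}(y),\ \mathrm{tgt}(y).$$

The proof is in Appendix A.3.

### 3.2 Which Monotonic Rules can be Sound under a Strict Threshold

A strict threshold matters for only finitely many values of $t$. Let $\mu_\tau$ be the infimum of $\mathbf v_L[p]$ over the pointed datasets that satisfy $F_\tau$. A monotonic rule $r$ that is sound for $>t$ is also sound for $\geq t$, so Theorem 2 gives $\mu_\tau\geq t$ for each $F_\tau$ occurring in $\mathrm{flat}(r)$. Hence Theorem 2 carries over to $>t$ unless $t$ is one of the numbers $\mu_\tau$.

The exceptions include a natural choice, namely testing whether a ReLU output is positive. Here the sign of the weights makes a large difference. *Path concepts* are defined by

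$$C::=F_\tau\ \mid\ F_\tau\sqcap\exists P.C,$$

and the *length* of a path concept is the number of uses of the second production. A *path rule* has a path concept as its body.

**Theorem 4.** *Let $\mathcal M$ be an $L$-layer MAGNN with a strict threshold. Every monotonic rule that is sound for $\mathcal M$ is subsumed by a finite set of sound path rules of length at most $L$. Conversely, every finite set of path rules is equivalent to a ReLU MAGNN with a strict threshold.*

For example, if $\exists P.U_1\sqcap\exists P.U_2\sqsubseteq A$ is sound for a MAGNN, then so is one of $\exists P.U_1\sqsubseteq A$ and $\exists P.U_2\sqsubseteq A$. No MAGNN is equivalent to this rule, whatever its activations. More generally, a monotonic rule is equivalent to some MAGNN if and only if it is equivalent to a finite set of path rules.

*Proof sketch.* Appendix A.4 has the details. Padding every constant with blank successors drives each feature down to a baseline that depends only on the constant's type. The one new case arises when the baseline of the output equals $t$. A neuron stays strictly above its baseline exactly when its activation rises immediately to the right of the baseline pre-activation and at least one of its inputs stays above baseline. Since one input suffices, the reason for acceptance can be traced along a single path. ∎

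With negative weights, cycles in the body become relevant. Let $D^a_k$ be the structure whose elements are the constants at directed distance at most $k$ from $a$. It has all their unary facts, and all facts $P(c,d)\in D$ with $c$ at distance less than $k$.

**Definition 5.** A *template rule* is given by a finite structure $H$, a set $H_0$ of its elements, and a radius $k$. Its body holds of $(D,a)$ if there is no homomorphism from $D^a_k$ to $H$ that sends $a$ into $H_0$.

Such a body is preserved under homomorphisms, so template rules are monotonic.

**Theorem 6.**

1. *The monotonic kernel of an $L$-layer rational piecewise-linear mean-GNN, with either kind of threshold, is a template rule of radius $L$ that can be computed from the GNN.*
2. *Let $S\in\mathrm{Col}$, and let $r$ be a template rule over the signature without $S$, evaluated by ignoring $S$-facts. Then $r$ is the monotonic kernel of a rational ReLU mean-GNN with a strict threshold.*

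For example, take $H=\{P(0,i)\mid i\in[3]\}\cup\{Q(i,j)\mid i,j\in[3],\ i\neq j\}$, $H_0=\{0\}$ and $k=2$. Encode a graph $G$ by $Q$-facts and add a new constant $a$ with a $P$-edge to every vertex. The rule fires at $a$ exactly when $G$ is not 3-colourable. Template rules can be evaluated in coNP, so there is a fixed ReLU mean-GNN whose kernel is coNP-complete.

Since 3-colourability is not definable in FOL [5], no finite set of sound monotonic FOL rules subsumes this kernel. Thus a finite description by such rules survives negative weights, and survives a strict threshold, but is lost when the two are combined.

*Proof sketch.* Appendix A.5 has the details. The convex hull of all attainable feature histories is a rational polytope. Given some successors of a constant, we can add further successors to reach an exact rational mean $z$ if and only if the given ones lie in the smallest face containing $z$. So the existence of a rejected extension depends only on a consistent choice of faces, and these finitely many choices form the template. For the converse, the proportion of $S$-successors in $U_1$ encodes a guessed element of $H$, and the network outputs $0$ when the guesses form a homomorphism. ∎

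**Checking Soundness.** The *conjunctive rule* of $(D,a)$ fires on $(E,e)$ when some homomorphism from $D$ to $E$ sends $a$ to $e$. It is the Datalog rule obtained by reading the constants of $D$ as variables. The two theorems give the following tests, proved in Appendix A.6.

**Proposition 7.** *Soundness of a conjunctive rule is decidable for rational piecewise-linear mean-GNNs. It is decidable in polynomial time for rational ReLU MAGNNs with a strict threshold.*

### 3.3 Which Non-Monotonic Rules can be Sound

We return to non-strict thresholds. A collapse still occurs if the rule only survives the addition of copies of successors that are already present.

**Definition 8.** A dataset $D'\supseteq D$ is an *expansion* of $D$ if there is a map $h:\mathrm{con}(D')\to\mathrm{con}(D)$ that fixes $\mathrm{con}(D)$ pointwise and satisfies the following for all $c$ and $P$: the unary predicates of $c$ in $D'$ are those of $h(c)$ in $D$, and $h$ maps $N^{D'}_P(c)$ onto $N^D_P(h(c))$. A rule $r$ is *stable* if $T_r(D)\subseteq T_r(D')$ for every expansion $D'$ of $D$.

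Monotonic rules are stable. So are existential FOL rules with negated atoms and inequalities, because $D$ is an induced substructure of $D'$. So is every ALCQ rule without $\leq_n$, and in particular every ALC rule: by induction on such a concept $C$, if $(D,h(c))\models C$ then $(D',c)\models C$.

An ALU concept is *positive* if it is built from $\top$, $\bot$ and unary predicates using $\sqcap$, $\sqcup$ and the operation $C\mapsto\exists P.\top\sqcap\forall P.C$.

**Theorem 9.** *Let $\mathcal M$ be an $L$-layer averaging GNN with a non-strict threshold, and let $r$ be a stable rule that is sound for $\mathcal M$.*

1. *The rule $r$ is subsumed by a finite set of sound ALU rules of depth at most $L$, which depends only on $r$ and $L$.*
2. *If $\mathcal M$ is a MAGNN, these rules can be taken to be positive.*

*Conversely, every ALU rule is the largest sound stable rule of some mean-GNN with a non-strict threshold. If the rule is positive, the network can be taken to be a MAGNN.*

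For example, if $\forall P.(U_1\sqcup U_2)\sqcap{\geq_5}P.\neg U_1\sqsubseteq A$ is sound, then so is $\forall P.(U_1\sqcup U_2)\sqcap\exists P.\top\sqsubseteq A$.

The one remaining constructor of ALCQ cannot be admitted. The rule $\exists P.U\sqcap{\leq_2}P.\top\sqsubseteq A$ is sound for the MAGNN that tests whether the mean of $U$ over the $P$-successors is at least $1/2$. It fires at $a$ in $\{P(a,b),P(a,c),U(b)\}$. Any stable rule that fires there still fires after $c$ is duplicated, and so is not sound.

*Proof sketch.* Appendix A.7 has the details. We describe a model $(D,a)$ of the body by an ALU concept that records which kinds of successors are permitted, without requiring each kind to occur. Given another model $(E,e)$ of this concept, we expand $D$ by many copies of the successors that $E$ uses, in the proportions found in $E$. The output then converges to the output on $(E,e)$. ∎

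## 4 Discussion

**Our Contribution.** The collapse of sound monotonic rules to flat rules is caused by averaging, continuity and a non-strict threshold. It does not depend on the sign of the weights or on the rule language. A strict threshold admits path rules when the weights are non-negative, and the full range of finite-template constraint satisfaction when they are not. Continuity is also necessary, since a step activation can simulate a strict threshold.

**Sound Rules for GNNs.** The question, the flat rules and the use of blank successors are due to Morris and Horrocks [6]. Wałęga and Cuenca Grau [13] proved, for one binary predicate, that graded modal formulas preserved under injective homomorphisms are equivalent to existential-positive ones. In that setting this extends the theorem of [6] to all monotonic ALCQ rules, still for MAGNNs with a non-strict threshold. It does not reach cyclic or recursive bodies. Theorem 6 is analogous to the correspondence between ontology-mediated queries and constraint satisfaction of Bienvenu et al. [3]. Their templates are made of logical types. A mean-GNN has infinitely many feature vectors, and we use faces of a polytope instead.

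**Mean-GNN Theory.** Schönherr and Lutz [9] showed that the MSO-definable properties of continuous mean-GNNs are those of alternation-free modal logic, one half of which is ALU with a single binary predicate. Their theorem concerns networks that are equivalent to a formula, whereas Theorem 9 assumes only soundness. The idea of scaling a graph and then perturbing it is theirs. Lemma 10 below generalises their Lemmas 6 and 9, and our proof of the first part of Theorem 9 is close to the proof of their Theorem 12. Related limit arguments for random graphs appear in [1]. Our translations of concepts into networks follow the subformula method of Barceló et al. [2].

**Limitations.** The first part of Theorem 6 needs rational piecewise-linear networks, and we give no efficient way to compute its template. Its converse uses a spare predicate. We do not classify sound rules with at-most restrictions, or stable rules under a strict threshold. As in [6], soundness ranges over datasets of unbounded degree. We report no experiments.

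## A Proofs

When constructing a network, we list scalar quantities in order. Each is the activation of an affine combination of earlier quantities and of their means over $P$-successors, written $\mathrm{mean}_P$. Such a list gives a mean-GNN with one layer per quantity, because ReLU and the truncated ReLU $\min(1,\max(0,x))$ are the identity on their ranges and so can carry earlier quantities forward. The final quantity is placed in position $p$. If all coefficients other than biases are non-negative, the result is a MAGNN.

### A.1 Lemma 10

The following lemma is used for Theorems 2 and 9 and Proposition 3.

For $0\leq\varepsilon<1$, an *$\varepsilon$-cover* of $E$ in $D$ consists of sets $\mathrm{con}(D)\supseteq W_0\supseteq\dots\supseteq W_L$ and a map $\pi:W_0\to\mathrm{con}(E)$ with two properties.

- Each $c\in W_0$ has the same unary predicates as $\pi(c)$.
- For all $\ell\geq1$, $c\in W_\ell$ and $P$, there is a set $Z\subseteq N^D_P(c)\cap W_{\ell-1}$ with $|Z|\geq(1-\varepsilon)|N^D_P(c)|$ that $\pi$ maps onto $N^E_P(\pi(c))$ with fibres of equal size.

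In the second property, $N^D_P(c)$ is empty exactly when $N^E_P(\pi(c))$ is.

**Lemma 10.** *Fix an averaging GNN. Let $\omega_\ell(\varepsilon)$ be the supremum of $\|\mathbf v_\ell(D,c)-\mathbf v_\ell(E,\pi(c))\|_\infty$ over all $D$ and $E$, all $\varepsilon$-covers of $E$ in $D$, and all $c\in W_\ell$. Then $\omega_\ell(\varepsilon)\to0$ as $\varepsilon\to0$, for each $\ell\leq L$.*

*Proof.* First, all vectors $\mathbf v_\ell$ lie in a compact set $V_\ell$ that is independent of the dataset. Take $V_0=\{0,1\}^\delta$. Let $Y^P_\ell$ be a closed ball about $\mathbf 0$ containing $\mathrm{msg}^P_\ell(V_{\ell-1}\times V_{\ell-1})$, and put $V_\ell=\mathrm{upd}_\ell(V_{\ell-1}\times\prod_PY^P_\ell)$.

We now argue by induction, starting from $\omega_0=0$. Let $\ell\geq1$ and $c\in W_\ell$, and compare the $P$-means in (2) at $c$ and at $\pi(c)$. If there are no $P$-successors, both are $\mathbf 0$. Otherwise, restricting the mean at $c$ to $Z$ changes it by at most $\varepsilon\cdot\mathrm{diam}(Y^P_\ell)$. Next, replace the features of $c$ and of each $d\in Z$ by those of $\pi(c)$ and $\pi(d)$. This changes the mean by at most $\rho(\omega_{\ell-1}(\varepsilon))$, where $\rho$ is the modulus of continuity of $\mathrm{msg}^P_\ell$ on $V_{\ell-1}\times V_{\ell-1}$. Because the fibres have equal size, the result is the mean at $\pi(c)$.

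The two argument tuples of $\mathrm{upd}_\ell$ therefore differ by an amount that tends to $0$ with $\varepsilon$, uniformly over covers. Uniform continuity of $\mathrm{upd}_\ell$ on $V_{\ell-1}\times\prod_PY^P_\ell$ completes the induction. ∎

### A.2 Theorem 2

*Proof.* Items 1 and 3 follow from the definition of $\mathrm{flat}(r)$. For item 2, let $(D,a)$ satisfy the body of $r$ and let $(E,e)\models F_{\tau(D,a)}$. We show that $\mathcal M$ accepts $(E,e)$.

**Scaling and Gluing.** Define a dataset on $\mathrm{con}(E)\times[m]$ by

$$E^{(m)}=\{U((c,i))\mid U(c)\in E,\ i\in[m]\}\ \cup\ \{P((c,i),(d,j))\mid P(c,d)\in E,\ i,j\in[m]\}.$$

Rename the constants of $D$ so that $a=(e,1)$ and all others are fresh, and let $D_m=E^{(m)}\cup D$. Since $r$ is monotonic and sound, $\mathbf v_L(D_m,a)[p]\geq t$.

**Passing to the Limit.** Put $W_0=\dots=W_L=\mathrm{con}(E)\times[m]$ and $\pi(c,i)=c$. For each constant and predicate, take $Z$ to be its successor set in $E^{(m)}$, so that all fibres have size $m$.

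The only constant of $W_0$ affected by adding $D$ is $a$. Since $\tau(D,a)\subseteq\tau(E,e)$, it gains no unary predicate. It gains at most $n=|\mathrm{con}(D)|$ successors per predicate, and only for predicates under which it already has at least $m$ successors. We thus have an $\frac{n}{n+m}$-cover of $E$ in $D_m$. By Lemma 10,

$$\mathbf v_L(E,e)[p]=\lim_{m\to\infty}\mathbf v_L(D_m,a)[p]\geq t .$$

**Converse.** The constant $1$ is obtained from a bias, and $\mathrm{mean}_P(1)$ is the truth value of $\exists P.\top$. So the truth value of $F_\tau$ is

$$g_{F_\tau}=\mathrm{ReLU}\Big(\sum_{U_i\in\tau}\mathbf v_0[i]+\sum_{P\in\tau}\mathrm{mean}_P(1)-|\tau|+1\Big).\tag{3}$$

Output the sum of these quantities over the given rules, with threshold $\geq1$. ∎

### A.3 Proposition 3

*Proof.* Suppose that the rule derives $R_p(a,b)$ on $D$. Let $\varphi(x,y)$ be the conjunction of all the listed formulas that hold of $(a,b)$ in $D$. There are finitely many such conjunctions, so it suffices to show that $\varphi\to R_p(x,y)$ is sound. By soundness of the given rule, $g(a,b)$ occurs in $\mathrm{pair}(D)$. Hence $\varphi$ contains some $R_j(x,y)$ or $R_j(y,x)$.

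Let $(e,e')$ satisfy $\varphi$ in $E$, and let $m\geq2$. Rename $a$ to $(e,1)$ and, if $b\neq a$, rename $b$ to $(e',2)$. Make the other constants of $D$ fresh, and put $D_m=E^{(m)}\cup D$. By monotonicity and soundness, $\mathcal M$ accepts $g(a,b)$ in $\mathrm{pair}(D_m)$.

Define $\pi$ on the constants of $\mathrm{pair}(E^{(m)})$ by $f((c,i))\mapsto f(c)$ and $g((c,i),(d,j))\mapsto g(c,d)$. This gives a $0$-cover of $\mathrm{pair}(E)$ in $\mathrm{pair}(E^{(m)})$. The fibres have size $m$ in the successor sets of $f$-constants, and size $1$ in those of $g$-constants.

By the choice of $\varphi$, each fact of $D\setminus E^{(m)}$ either mentions a fresh constant or, when $a\neq b$, is a loop at $a$ or $b$. Let every $W_\ell$ consist of the constants of $\mathrm{pair}(E^{(m)})$, omitting $g(a,a)$ and $g(b,b)$ when $a\neq b$. In $\mathrm{pair}(D_m)$, no member of $W_0$ gains a unary predicate. Only $f(a)$ and $f(b)$ can gain successors or have an omitted constant as a successor.

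These two constants gain a number of successors that is bounded independently of $m$. They do so only under predicates for which they already have at least $m$ successors. For $P_1$ and $P_2$, this follows from the conjuncts $\mathrm{src}$ and $\mathrm{tgt}$ of $\varphi$. For $P_4$, it follows from its binary atom. To choose $Z$ at $f(a)$ and $f(b)$, discard the new successors and one element of each fibre, taking the omitted constant if the fibre contains one.

This gives $\varepsilon_m$-covers with $\varepsilon_m\to0$, in which $g(a,b)\in W_L$ is mapped to $g(e,e')$. By Lemma 10, $\mathcal M$ accepts $g(e,e')$ in $\mathrm{pair}(E)$. ∎

### A.4 Theorem 4

*Proof.* Vectors are compared element-wise.

**Baselines.** For a type $\tau$, let $\beta_0(\tau)\in\{0,1\}^\delta$ record its unary predicates, and put

$$s_\ell(\tau)=\mathbf b_\ell+\mathbf A_\ell\beta_{\ell-1}(\tau)+\sum_{P\in\tau}\mathbf B^P_\ell\beta_{\ell-1}(\emptyset),\qquad\beta_\ell(\tau)=\sigma_\ell(s_\ell(\tau)).$$

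These are the pre-activation and the feature vector of a constant of type $\tau$ whose successors are all blank. We claim that

$$(E,e)\models F_\tau\quad\Longrightarrow\quad\mathbf v_\ell(E,e)\geq\beta_\ell(\tau).\tag{4}$$

This is clear for $\ell=0$. For $\ell\geq1$, induction bounds the inputs in (1) as follows:

$$\mathbf v_{\ell-1}(e)\geq\beta_{\ell-1}(\tau),\qquad \mathrm{mean}_P\,\mathbf v_{\ell-1}\geq\beta_{\ell-1}(\emptyset)\ \ (P\in\tau),\qquad \mathrm{mean}_P\,\mathbf v_{\ell-1}\geq\mathbf 0\ \ (P\notin\tau).\tag{5}$$

The weights are non-negative, so the pre-activation is at least $s_\ell(\tau)$, which proves (4). In particular, $\beta_\ell(\tau)\geq\beta_\ell(\emptyset)$.

**Padding.** Fix a dataset $D$ and write $\tau_c=\tau(D,c)$. Obtain $D^{+m}$ by giving each $c\in\mathrm{con}(D)$ a further $m$ fresh blank $P$-successors, for every binary $P\in\tau_c$. Types are unchanged. By induction on $\ell$, as $m\to\infty$ the pre-activation of $c$ in $D^{+m}$ tends to $s_\ell(\tau_c)$ and its feature vector tends to $\beta_\ell(\tau_c)$. Indeed, the original successors have convergent features, and their share in each mean tends to $0$.

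**Lifted Neurons.** Say that $\sigma$ *rises* at $s$ if $\sigma(s')>\sigma(s)$ for all $s'>s$. We define by recursion when a triple $(c,\ell,i)$ with $c\in\mathrm{con}(D)$ is *lifted*. No triple with $\ell=0$ is lifted. For $\ell\geq1$, the triple is lifted if $\sigma_\ell$ rises at $s_\ell(\tau_c)[i]$ and one of the following holds.

- (a) For some $j$, we have $\mathbf A_\ell[i,j]>0$ and $(c,\ell-1,j)$ is lifted.
- (b) For some $j$ and some $P(c,d)\in D$, we have $\mathbf B^P_\ell[i,j]>0$, and either $\beta_{\ell-1}(\tau_d)[j]>\beta_{\ell-1}(\emptyset)[j]$ or $(d,\ell-1,j)$ is lifted.

**Claim 1.** *If $(c,\ell,i)$ is not lifted, then $\mathbf v_\ell(D^{+m},c)[i]=\beta_\ell(\tau_c)[i]$ for all large $m$.*

We use induction on $\ell$, the case $\ell=0$ being clear. Put $s=s_\ell(\tau_c)[i]$. If $\sigma_\ell$ does not rise at $s$, it is constant on some interval $[s,s']$ with $s'>s$. The pre-activation is at least $s$ and tends to $s$, so it eventually lies in this interval.

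If $\sigma_\ell$ rises at $s$, then (a) and (b) both fail. Take $m$ large. By induction, each coordinate $j$ with $\mathbf A_\ell[i,j]>0$ equals $\beta_{\ell-1}(\tau_c)[j]$ at $c$. Likewise, each coordinate $j$ with $\mathbf B^P_\ell[i,j]>0$ equals $\beta_{\ell-1}(\emptyset)[j]$ at every $P$-successor of $c$, whether original or blank. So the pre-activation is exactly $s$.

**Claim 2.** *If $(c,\ell,i)$ is lifted, there is a path concept $C$ of length at most $\ell$, beginning with $F_{\tau_c}$, such that $(D,c)\models C$ and $\mathbf v_\ell(E,e)[i]>\beta_\ell(\tau_c)[i]$ whenever $(E,e)\models C$.*

We again use induction. In case (a), let $C$ be the concept for $(c,\ell-1,j)$. For its models, the first inequality of (5), with $\tau=\tau_c$, is strict in coordinate $j$.

In case (b), let $C'$ be $F_{\tau_d}$ under the first alternative, and the concept for $(d,\ell-1,j)$ under the second. By (4) or by induction, every model of $C'$ has $\mathbf v_{\ell-1}[j]>\beta_{\ell-1}(\emptyset)[j]$. Put $C=F_{\tau_c}\sqcap\exists P.C'$. In a model of $C$, one $P$-successor exceeds $\beta_{\ell-1}(\emptyset)[j]$ and none is below it. So the second inequality of (5) is strict in coordinate $j$.

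In both cases the strict inequality has positive weight. Hence the pre-activation exceeds $s_\ell(\tau_c)[i]$, and the claim follows because $\sigma_\ell$ rises there.

**Conclusion.** Let $(D,a)$ satisfy the body of the monotonic kernel. Then $\mathbf v_L(D^{+m},a)[p]>t$ for every $m$, so $\beta_L(\tau_a)[p]\geq t$. Together with Claim 1, this gives

$$\beta_L(\tau_a)[p]>t,\qquad\text{or}\qquad\beta_L(\tau_a)[p]=t\ \text{ and }\ (a,L,p)\text{ is lifted}.\tag{6}$$

Whenever (6) holds, a sound path rule of length at most $L$ fires on $(D,a)$. In the first case it is $F_{\tau_a}\sqsubseteq A$, by (4). In the second case it is given by Claim 2. There are finitely many path rules of length at most $L$. The sound ones therefore form a finite set that subsumes the kernel, and hence every sound monotonic rule.

**Converse.** Starting from (3), define $g_{F_\tau\sqcap\exists P.C}=\mathrm{ReLU}(g_{F_\tau}+\mathrm{mean}_P(g_C)-1)$. By induction, $g_C$ lies in $[0,1]$ and is positive exactly where $C$ holds. Output the sum of the $g_C$ over the given rules, with threshold $>0$. ∎

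### A.5 Theorem 6

We use three elementary facts about a polytope $K$, which counts as one of its own faces.

- A point $z\in K$ lies in the relative interior of the smallest face containing it, which we denote by $\mathrm{face}(z)$.
- If the mean of finitely many points of $K$ lies in a face, then all of those points do.
- If the vertices of $K$ are rational, every rational point of $K$ is a rational convex combination of them. It is therefore the mean of a finite multiset of vertices.

*Proof of item 1.* Let $X_\ell$ be the set of all vectors $(\mathbf v_0(E,e),\dots,\mathbf v_\ell(E,e))$, where $(E,e)$ ranges over pointed datasets. These vectors are rational. Let $K_\ell$ be the convex hull of $X_\ell$.

**The Polytope.** We claim that $K_\ell$ is the convex hull of a finite subset of $X_\ell$. This holds for $X_0=\{0,1\}^\delta$. Assume it for $\ell$. Then the means of non-empty finite multisets over $X_\ell$ are exactly the rational points of $K_\ell$.

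Consider a type $\tau$ with $j$ binary predicates. At a constant of type $\tau$, equation (1) gives $(\mathbf v_0,\dots,\mathbf v_{\ell+1})$ as a function $G_\tau$ of the $j$ means of $(\mathbf v_0,\dots,\mathbf v_\ell)$ over its successors. These means can be chosen independently, by placing disjoint datasets below a new constant. Hence $X_{\ell+1}$ is the union, over $\tau$, of the images under $G_\tau$ of the rational points of $K_\ell^{\,j}$.

Fixing a closed affine piece for each neuron covers $K_\ell^{\,j}$ by finitely many rational polytopes, on each of which $G_\tau$ is affine. Their vertices are rational, so the images of these vertices lie in $X_{\ell+1}$. The convex hull of these finitely many images contains $X_{\ell+1}$, which proves the claim.

**The Template.** Put $X=X_{L-1}$ and $K=K_{L-1}$. The *history* of $(E,e)$ is $\mathbf h(E,e)=(\mathbf v_0,\dots,\mathbf v_{L-1})\in X$. If $e$ has $P$-successors, let $z_P(E,e)$ be the mean of their histories. The *profile* of $(E,e)$ is $(\lambda,\Phi,(\Phi_P)_P)$, where

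- $\lambda$ is the set of unary predicates of $e$;
- $\Phi=\mathrm{face}(\mathbf h(E,e))$;
- $\Phi_P=\mathrm{face}(z_P(E,e))$ if $e$ has $P$-successors, and $\Phi_P=\emptyset$ otherwise.

The elements of $H$ are the finitely many profiles of pointed datasets. We put $U(u)\in H$ if $U\in\lambda(u)$, and $P(u,u')\in H$ if $\Phi(u')\subseteq\Phi_P(u)$. Let $H_0$ be the set of profiles of rejected pointed datasets.

We show that $(D,a)$ has a rejected extension if and only if $D^a_L$ has a homomorphism to $H$ that sends $a$ into $H_0$.

**From an Extension to a Homomorphism.** Let $(D',a)$ be rejected, with $D'\supseteq D$. Map each $c$ to the profile of $(D',c)$. This preserves unary facts and sends $a$ into $H_0$. If $P(c,d)\in D$, then $\mathbf h(D',d)$ is one of the points averaged in $z_P(D',c)$. It therefore lies in $\mathrm{face}(z_P(D',c))$, so binary facts are preserved as well.

**From a Homomorphism to an Extension.** Let $\gamma$ be such a homomorphism. For each $c$ in $D^a_L$, choose $(E_c,e_c)$ with profile $\gamma(c)$, taking $(E_a,e_a)$ to be rejected. Add unary facts to $D$ so that each such $c$ has exactly the unary predicates of $e_c$. This is possible because $\gamma$ preserves unary facts.

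Now let $c$ be at distance less than $L$ from $a$, and let $d_1,\dots,d_n$ be its $P$-successors in $D$, where $n\geq0$. Put $y_i=\mathbf h(E_{d_i},e_{d_i})$. Since $\gamma$ is a homomorphism, each $y_i$ lies in $\Psi=\Phi_P(\gamma(c))$.

If $e_c$ has no $P$-successors, then $\Psi=\emptyset$, so $n=0$ and we add nothing. Otherwise $z=z_P(E_c,e_c)$ lies in the relative interior of $\Psi$. For an integer $q>n$, the point

$$z'=\frac{qz-(y_1+\dots+y_n)}{q-n}$$

is rational and lies in the affine hull of $\Psi$. It tends to $z$ as $q\to\infty$, so we can fix $q$ with $z'\in\Psi$. Then $z'$ is the mean of a multiset $Y$ over $X$, of some size $s\geq1$.

The multiset made of $s$ copies of each of $y_1,\dots,y_n$ and $q-n$ copies of $Y$ has size $qs$ and sum $qsz$, so its mean is $z$. Reserve one copy of $y_i$ for each $d_i$. For every remaining element, add a disjoint pointed dataset with that history, and a $P$-edge from $c$ to its distinguished constant.

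Let $D'$ be the result of doing this for all such $c$ and all $P$. No edge leaves an added dataset, so the new successors have the intended histories. We claim that

$$\mathbf v_\ell(D',c)=\mathbf v_\ell(E_c,e_c)\quad\text{whenever $c$ is at distance at most $L-\ell$ from $a$ in $D$.}$$

For $\ell=0$, the unary predicates agree. For $\ell\geq1$, the induction hypothesis applies to $c$ and to all its successors in $D$. Thus $\mathbf v_{\ell-1}(D',d_i)$ is block $\ell-1$ of $y_i$. The mean of $\mathbf v_{\ell-1}$ over the $P$-successors of $c$ in $D'$ is therefore block $\ell-1$ of $z_P(E_c,e_c)$, or $\mathbf 0$ if $e_c$ has no $P$-successors. All inputs in (1) agree, which proves the claim. Taking $\ell=L$ and $c=a$ shows that $(D',a)$ is rejected.

**Computability.** The induction above computes a finite set whose convex hull is $K$, and hence the faces of $K$. For a fixed type, the history and the output are rational piecewise-affine functions of the means $z_P$, which range independently over the rational points of $K$. So whether a given profile is attained, or is attained by a rejected dataset, amounts to rational solvability of a Boolean combination of rational linear inequalities. This is decidable by linear programming. ∎

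*Proof of item 2.* Let the elements of $H$ be $1,\dots,n$. In this proof $P$ ranges over $\mathrm{Col}\setminus\{S\}$, and neighbourhoods are formed without $S$-facts. Let $x=\mathrm{mean}_S(\mathbf v_0[1])$. For $j\in[n]$ and $0\leq i<k$, define the non-negative quantities

$$w^0_j=\Big|x-\frac{j}{n+1}\Big|+\sum_{q:\ U_q(j)\notin H}\mathbf v_0[q],$$

$$w^{i+1}_j=w^0_j+\sum_P\mathrm{mean}_P\Big(\min\big(\{1\}\cup\{w^i_{j'}\mid P(j,j')\in H\}\big)\Big).$$

The output is $\min(\{1\}\cup\{w^k_j\mid j\in H_0\})$, with threshold $>0$. This is a rational ReLU mean-GNN, because $|u|=\mathrm{ReLU}(u)+\mathrm{ReLU}(-u)$ and $\min(u,u')=u-\mathrm{ReLU}(u-u')$.

A sum or mean of non-negative numbers vanishes exactly when all its terms do. By induction on $i$, it follows that $w^i_j(c)=0$ if and only if the map $d\mapsto(n+1)x(d)$ is a homomorphism from $D^c_i$ to $H$ that sends $c$ to $j$.

If some $(D',a)$ with $D'\supseteq D$ is rejected, this map restricts to a homomorphism from $D^a_k$ to $H$ that sends $a$ into $H_0$.

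Conversely, let $\gamma$ be such a homomorphism, and take an integer $s\geq|\mathrm{con}(D)|$. Give each $c$ in $D^a_k$ fresh $S$-successors until exactly $s\gamma(c)$ of its $S$-successors are in $U_1$ and exactly $s(n+1-\gamma(c))$ are not. This leaves $D^a_k$ unchanged and makes $(n+1)x(c)=\gamma(c)$. The resulting extension is rejected. ∎

### A.6 Proposition 7

*Proof.* By Theorems 6 and 4, in both settings the body of the kernel is preserved under homomorphisms. Hence the conjunctive rule of $(D,a)$ is sound if and only if $(D,a)$ satisfies that body.

In the first setting, we compute the template and search for a homomorphism.

In the second setting, Appendix A.4 shows that $(D,a)$ satisfies the body of the kernel exactly when (6) holds. Only the baselines of $\emptyset$ and of the types occurring in $D$ are needed. They have polynomial bit length, since each layer is a rational affine map followed by ReLU. ReLU rises at $s$ exactly when $s\geq0$, so the lifted triples can be computed layer by layer in polynomial time. ∎

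### A.7 Theorem 9

*Proof.* Let $(D,a)$ satisfy the body of $r$. For $c\in\mathrm{con}(D)$, let $C^c_0$ be the conjunction of all concepts $U$ and $\neg U$ that hold of $c$. For $\ell\geq1$, put

$$C^c_\ell=C^c_0\ \sqcap\ F_{\tau(D,c)}\ \sqcap\ \mathop{\sqcap}_{P\in\mathrm{Col}}\forall P.\Big(\bigsqcup_{d\in N^D_P(c)}C^d_{\ell-1}\Big),$$

where an empty disjunction is $\bot$. Then $(D,c)\models C^c_\ell$. Up to equivalence, there are finitely many ALU concepts of depth at most $L$. For item 1 it therefore suffices to prove that $C^a_L\sqsubseteq A$ is sound.

**The Expansion.** Let $(E,e)\models C^a_L$. Call a triple $(c,x,\ell)$ *good* if $(E,x)\models C^c_\ell$. For each good triple with $\ell\geq1$, each $P$ and each $y\in N^E_P(x)$, choose $d\in N^D_P(c)$ such that $(d,y,\ell-1)$ is good. Call the chosen triples the *$P$-children* of $(c,x,\ell)$.

Build $D_m\supseteq D$ as follows. Take fresh constants $(c,x,\ell,i)$ for all good triples with $\ell<L$ and all $i\in[m]$, and regard $a$ itself as $(a,e,L,1)$. Give each $(c,x,\ell,i)$

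- the unary predicates of $c$;
- a $P$-edge to every element of $N^D_P(c)$;
- if $\ell\geq1$, a $P$-edge to all $m$ copies of each $P$-child of $(c,x,\ell)$.

Discard the fresh constants that are not reachable from $a$. The map that fixes $\mathrm{con}(D)$ and sends $(c,x,\ell,i)$ to $c$ shows that $D_m$ is an expansion of $D$. As $r$ is stable and sound, $\mathbf v_L(D_m,a)[p]\geq t$.

**Passing to the Limit.** Let $W_k$ consist of the constants $(c,x,\ell,i)$ with $\ell\geq k$, and let $\pi(c,x,\ell,i)=x$. Unary predicates agree because $(E,x)\models C^c_0$. Take $Z$ to be the set of copies of the $P$-children. It is mapped onto $N^E_P(x)$ with fibres of size $m$. There are at most $n=|\mathrm{con}(D)|$ other $P$-successors. There are none if $N^E_P(x)=\emptyset$, because $(E,x)\models F_{\tau(D,c)}$.

This is an $\frac{n}{n+m}$-cover, so Lemma 10 gives $\mathbf v_L(E,e)[p]\geq t$. This proves item 1.

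**Non-Negative Weights.** Obtain $\hat C^c_\ell$ from $C^c_\ell$ by replacing all conjuncts $\neg U$ and $\forall P.\bot$ with $\top$, at every depth. After regrouping its conjuncts, this is a positive concept, and it holds of $(D,c)$.

Let $(E,e)\models\hat C^a_L$. Define good triples using $\hat C$, and choose $P$-children as before, but only for $P\in\tau(D,c)$. Let $E'$ have the good triples as its constants, where $(c,x,\ell)$ has the unary predicates of $c$ and a $P$-edge to each of its $P$-children. By induction on $\ell$, the constant $(c,x,\ell)$ satisfies $C^c_\ell$ in $E'$. By the proof of item 1, $\mathcal M$ accepts $(E',(a,e,L))$.

Moreover, $\mathbf v_k(E',(c,x,\ell))\leq\mathbf v_k(E,x)$ for $k\leq\ell$, by induction on $k$. For $k=0$, the unary predicates of $c$ are among those of $x$. For $k\geq1$ and $P\in\tau(D,c)$, the $P$-children correspond bijectively to $N^E_P(x)$. For any other $P$, the mean is $\mathbf 0$ in $E'$ and non-negative in $E$. The inequality follows since the weights are non-negative and the activations are non-decreasing. Hence $\mathcal M$ accepts $(E,e)$, which proves item 2.

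**Converse.** Let $C$ be an ALU concept. We have $\forall P.C'\equiv\forall P.\bot\sqcup(\exists P.\top\sqcap\forall P.C')$ and $\exists P.\top\equiv\exists P.\top\sqcap\forall P.\top$. So we may assume that $C$ is built from the positive constructors together with $\neg U$ and $\forall P.\bot$. Let $\sigma$ be the truncated ReLU, let $N\geq1$, and define

$$g_\top=1,\quad g_\bot=0,\quad g_{U_i}=\mathbf v_0[i],\quad g_{\neg U_i}=\sigma(1-\mathbf v_0[i]),\quad g_{\forall P.\bot}=\sigma(1-\mathrm{mean}_P(g_\top)),$$

$$g_{C_1\sqcap C_2}=\sigma(g_{C_1}+g_{C_2}-1),\qquad g_{C_1\sqcup C_2}=\sigma(g_{C_1}+g_{C_2}),$$

$$g_{\exists P.\top\sqcap\forall P.C_1}=\sigma\big(N\cdot\mathrm{mean}_P(g_{C_1})-N+1\big).$$

Let $\mathcal M_N$ accept when $g_C\geq1$. Its number $L$ of layers does not depend on $N$, and it is a MAGNN if $C$ is positive. By induction on concepts, $g_C=1$ wherever $C$ holds, so $C\sqsubseteq A$ is sound. The same induction shows that $g_C$ is exactly the truth value of $C$ on datasets whose successor sets have size at most $N$.

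For each of the finitely many inequivalent ALU concepts of depth at most $L$ that do not imply $C$, choose a model that violates $C$. Let $N$ bound the sizes of the successor sets in these models. Then $\mathcal M_N$ rejects all of them, so every sound ALU rule of depth at most $L$ is subsumed by $C\sqsubseteq A$. By item 1, so is every sound stable rule. ∎
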